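\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{subcaption,tikz,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\ci}[3]{#1\perp\!\!\!\perp #2\mid #3}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}
\title{A Short Proof of Causal Identifiability via Common Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of deciding whether two dependent discrete variables are causally related or only share a simple latent cause. Kocaoglu, Shakkottai, Dimakis, Caramanis and Vishwanath showed that, in almost every model with a causal edge, a latent that makes the pair conditionally independent needs at least as many states as the smaller observed variable. We give a two-paragraph proof of this theorem. It uses no determinants and no polynomials, and rests on the fact that a lower-dimensional affine subspace has zero volume. We then draw two consequences. First, the companion theorem for Shannon entropy follows from one triangle inequality, and holds for all alphabet sizes instead of only binary ones. Second, a quantitative version of the argument proves the conjecture of the same authors for large alphabets whenever the confounder has bounded entropy.
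\end{abstract}

\section{Introduction}
Dependence between two variables does not tell us whether acting on one of them will change the other. The dependence may come from a causal edge, from an unobserved common cause, or from both \cite{pearl}. Figure~\ref{fig:graphs} shows these possibilities. An unrestricted common cause can reproduce any joint distribution, so observational data can separate the graphs only if the latent is assumed to be \emph{simple}.

Information theory offers a way to measure this. The \emph{common entropy} of $X$ and $Y$ is the least entropy of a variable given which they are independent \cite{kumar}. Kocaoglu et al.\ \cite{source} extended it to R\'enyi entropies and applied it to causal discovery. Their main identifiability result \cite[Theorem~2]{source} says that the common entropy of order $0$ is as large as possible for almost all parameters of the triangle and direct graphs. Their proof passes to the rank of the joint probability matrix and shows that each state of the confounder contributes a matrix of full rank. It then rules out cancellation among these matrices by treating the determinant of their mixture as a polynomial, whose zero set must be null. We review this and related arguments in Section~\ref{app:related}.

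We observe that there is no need to handle the states one by one and then recombine them. If the mechanism of $Y$ at a single state of the confounder is drawn last, each conditional $p(Y|x)$ is still a uniformly random point of a simplex. Confounding only shrinks and shifts that simplex. These points are therefore in general position, so they cannot all be mixtures of a few distributions.

The paper contains the following results.
\begin{itemize}
\item In Section~\ref{sec:ident}, we state the identifiability theorem of \cite{source}, for all support sizes and any distribution of the confounder. Its complete proof is Section~\ref{app:main}, which needs only the definitions.
\item In the same section, we extend the Shannon entropy result \cite[Theorem~3]{source} from binary variables to all alphabets. The proof does not use the closed form for binary common entropy on which the original relies.
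\item In Section~\ref{sec:large}, we prove \cite[Conjecture~1]{source} for large alphabets and confounders of bounded entropy, and show that the confounder cannot be left unrestricted. The first two results do not depend on this section.
\end{itemize}
The algorithms of \cite{source} and their analysis are outside our scope.

\textbf{Notation: }
All variables take finitely many values, and logarithms are in base $2$. We write $[n]=\{1,\dots,n\}$. The variables $X,Y,Z$ take values in $[m],[n],[k]$, and $r=\min\{m,n\}$. The simplex $\Delta_n$ of probability mass functions (pmfs) on $[n]$ has dimension $n-1$, and we view $p(Y|x)$ as a point of it. The total variation distance is $d(p,q)=\frac12\|p-q\|_1$. Shannon entropy is $H$, and $|\mathcal W|$ is the number of states of $W$ that have positive probability.

\begin{figure}[t]
\centering
\begin{subfigure}[b]{0.23\textwidth}\centering
\begin{tikzpicture}
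\node[draw,circle](x) at (0,0){$X$}; \node[draw,circle](y) at (1.6,0){$Y$};
\node[draw](z) at (0.8,1){$Z$};
\draw[->](z)--(x); \draw[->](z)--(y);
\end{tikzpicture}
\caption{Latent}
\end{subfigure}
\begin{subfigure}[b]{0.23\textwidth}\centering
\begin{tikzpicture}
\node[draw,circle](x) at (0,0){$X$}; \node[draw,circle](y) at (1.6,0){$Y$};
\node[draw](z) at (0.8,1){$Z$};
\draw[->](z)--(x); \draw[->](z)--(y); \draw[->](x)--(y);
\end{tikzpicture}
\caption{Triangle}
\end{subfigure}
\begin{subfigure}[b]{0.23\textwidth}\centering
\begin{tikzpicture}
\node[draw,circle](x) at (0,0){$X$}; \node[draw,circle](y) at (1.6,0){$Y$};
\draw[->](x)--(y);
\end{tikzpicture}
\caption{Direct}
\end{subfigure}
\begin{subfigure}[b]{0.23\textwidth}\centering
\begin{tikzpicture}
\draw (0,0)--(2,0)--(1,1.732)--cycle;
\foreach \xx/\yy in {0.15/0.08,1.0/0.1,0.58/0.8}
  \draw[fill=gray!20] (\xx,\yy)--++(0.8,0)--++(-0.4,0.693)--cycle;
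\foreach \xx/\yy in {0.5/0.2,1.35/0.5,1.05/1.05}
  \fill (\xx,\yy) circle (1.2pt);
\end{tikzpicture}
\caption{The points $p(Y|x)$}
\end{subfigure}
\caption{\textbf{(a)--(c)} Three causal graphs on an observed pair $X,Y$, with $Z$ hidden. \textbf{(d)} In the triangle graph, once all parameters except the $p(Y|x,Z=1)$ are fixed, each $p(Y|x)$ is uniform on its own small copy of $\Delta_n$.}
\label{fig:graphs}
\end{figure}

\section{Common Entropy of Orders Zero and One}
We use two members of the family of R\'enyi common entropies.

\begin{definition}[\cite{kumar,source}]
A variable $W$ \emph{separates} $X$ and $Y$ if it is given by a pmf $q(x,y,w)$ with marginal $p(x,y)$ under which $\ci{X}{Y}{W}$. Taking infima over all such $W$, let
\[
G_0(X,Y)=\inf_W\,\log|\mathcal W|,\qquad G_1(X,Y)=\inf_W H(W).
\]
\end{definition}

We keep the letter $Z$ for the true confounder. In the latent graph $Z$ itself separates $X$ and $Y$, so $G_0(X,Y)\le\log k$ and $G_1(X,Y)\le H(Z)$. Identifiability therefore comes down to lower bounds for the other two graphs.

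\section{Identifying the Latent Graph via Points in General Position}
\label{sec:ident}
A causal edge can be arbitrarily weak, so lower bounds can hold only for typical parameters. We measure sets of parameters as in \cite{source}.

\begin{definition}[Uniform generative model, UGM]
For the triangle graph, draw the pmfs $p(Z)\in\Delta_k$, $p(X|z)\in\Delta_m$ and $p(Y|x,z)\in\Delta_n$, for all $x$ and $z$, uniformly and independently. Set $p(x,y,z)=p(z)p(x|z)p(y|x,z)$. The direct graph is the case $k=1$.
\end{definition}

All statements below cover the edge $Y\to X$ as well, by exchanging the two variables. The first is the main identifiability theorem.

\begin{theorem}[{\cite[Theorem~2]{source}}]
\label{thm:main}
For any $m,n,k$, a distribution drawn from the triangle or direct graph under UGM almost surely satisfies
\[
G_0(X,Y)=\log\min\{m,n\}.
\]
The same is true if $p(Z)$ is an arbitrary fixed pmf.
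\end{theorem}

See Section~\ref{app:main} for the proof. As a result, if the confounder has fewer than $\min\{m,n\}$ states, the test $G_0(X,Y)<\log\min\{m,n\}$ always accepts the latent graph and almost surely rejects the other two.

We turn to Shannon entropy. Conditioning on the most likely state of a low-entropy variable barely changes the distribution of $X,Y$. Applying this both to $Z$ and to a separating $W$ reduces the next result to Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:shannon}
For all $m,n\ge2$ there is a function $\delta_{m,n}$, with $\delta_{m,n}(\theta)\to0$ as $\theta\to0$, that has the following property. Fix any $k$ and any $p(Z)$ with $H(Z)\le\theta$, and draw the other parameters of the triangle graph under UGM. Then
\[
\mathbb P\big(G_1(X,Y)>\theta\big)\ge1-\delta_{m,n}(\theta).
\]
In particular, $\mathbb P(G_1(X,Y)>H(Z))\to1$ as $H(Z)\to0$, uniformly in $k$.
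\end{theorem}

The case $m=n=2$ gives \cite[Theorem~3]{source}. The proof is in Section~\ref{app:shannon}.

\section{Common Entropy for Large Alphabets}
\label{sec:large}
Conjecture~1 of \cite{source} predicts that $G_1(X,Y)>\alpha\min\{H(X),H(Y)\}$ with probability $1-r^{-c}$ in the triangle and direct graphs, for constants $\alpha,c>0$ and arbitrary $p(Z)$. The proof of Theorem~\ref{thm:main} gives an explicit conditional density for the observed distribution. It can therefore bound the probability of small sets as well as null sets.

\begin{theorem}
\label{thm:large}
Let $m,n\ge2$. Fix any $k$ and any $p(Z)$ with $H(Z)\le h$, and draw the other parameters of the triangle graph under UGM. With probability at least $1-3\cdot2^{-r}$,
\[
G_1(X,Y)\ \ge\ 2^{-13-h}\log\frac{r}{90+6h}.
\]
\end{theorem}

The proof is in Section~\ref{app:large}. Since $\min\{H(X),H(Y)\}\le\log r$, the conjecture follows with $\alpha=2^{-14-h}$ and $c=1$ for all $r>(90+6h)^2$. This includes the direct graph and every fixed $k$. On the other hand, no positive $\alpha$ works for all $k$ and $p(Z)$ simultaneously (Section~\ref{app:need}).

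\section{Conclusions}
We gave an elementary proof that common entropy tells a simple confounder apart from a causal edge. The reason is that confounding shrinks and shifts the distribution of each $p(Y|x)$ without lowering its dimension. The same observation led to Shannon entropy guarantees beyond binary variables. Our constant $\alpha$ is far below the value $0.8$ suggested by the experiments in \cite{source}, and we leave the best constant open.

\clearpage
\section{Appendix}
\subsection{Related Work in Detail}
\label{app:related}
\noindent\textbf{Latents with Few States:}
The least number of states of a separating variable is the nonnegative rank of the joint probability matrix \cite{cohen}. Zjawin et al.\ \cite{zjawin} use this to witness causal influence. Mazaheri et al.\ \cite{mazaheri} show that, in a mixture of $k$ Bayesian networks, d-connected variables with more than $k$ states generically have nonnegative rank above $k$. We use the geometric form of the constraint: the points $p(Y|x)$ lie in the convex hull of the points $q(Y|w)$. This appears in \cite[Lemma~10]{janzing} and \cite[Appendix~E]{kumar}.

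\medskip\noindent\textbf{Generic Identifiability:}
The proof of Theorem~\ref{thm:main} in \cite{source} combines a reduction to matrix rank, a lemma on the linear independence of uniform points of a simplex, a rescaled version of that lemma, and the theorem that a nonzero polynomial vanishes only on a null set. The shortest variant known to us follows the standard method of \cite{okamoto,meek}. It treats an $r\times r$ minor as a polynomial in all free parameters and exhibits a model, such as $Y=\min\{X,n\}$ with $X$ uniform, where the minor is nonzero. That variant still needs the rank reduction, a determinant, a witness and the theorem on polynomial zero sets. Our proof is a dimension count on the points $p(Y|x)$ and needs none of these. Revealing random points one at a time is a classical device, and \cite[Lemma~1]{source} uses it for unconfounded conditionals. What we add is the conditioning in \eqref{eq:shift}, after which that device proves the whole theorem. Working with affine hulls also removes the separate treatment of the last point in that lemma.

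\medskip\noindent\textbf{Shannon Common Entropy:}
The binary case of Theorem~\ref{thm:shannon} is proved in \cite{source} by taking limits in the exact formula of \cite[Proposition~8]{kumar}, first for binary $Z$ and then for general $Z$. For general alphabets, computing $G_1$ is NP-hard \cite{bruno}. The proof of Theorem~\ref{thm:large} uses the standard combination of a net and a union bound \cite[Chapter~4]{vershynin}, in the spirit of the counting arguments for rigid matrices \cite{valiant}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $p(Z)$, conditioning on it if it is random, and label its states so that $p(Z=1)>0$. Almost surely every $p(x|z)$ is positive. By the law of total probability,
\begin{equation}
\label{eq:shift}
p(Y|x)=\underbrace{p(Z=1|x)}_{t_x>0}\ \underbrace{p(Y|x,Z=1)}_{\mat u_x}\ +\ \underbrace{\textstyle\sum_{z\ne1}p(z|x)\,p(Y|x,z)}_{\mat b_x}.
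\end{equation}
Condition on all parameters except $\mat u_1,\dots,\mat u_m$. This fixes $t_x$ and $\mat b_x$, since $p(z|x)\propto p(z)p(x|z)$. The points $p(Y|x)$ are now independent, and each is uniform on the $(n-1)$-dimensional simplex $t_x\Delta_n+\mat b_x$. For $2\le x\le r$, the affine hull of the first $x-1$ points has dimension at most $x-2<n-1$, so the next point lands in it with probability $0$. Hence, almost surely, the affine hull of the first $r$ points has dimension $r-1$.

If $W$ separates $X$ and $Y$, then $p(Y|x)=\sum_w q(w|x)\,q(Y|w)$ for every $x$. All the points $p(Y|x)$ therefore lie in the affine hull of $|\mathcal W|$ points, which has dimension at most $|\mathcal W|-1$. Thus $|\mathcal W|\ge r$. One of the choices $W=X$ and $W=Y$ attains this bound, so $G_0(X,Y)=\log r$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:shannon}}
\label{app:shannon}
Write $P$ for the pmf of $(X,Y)$. Let $V$ be any variable jointly distributed with $X,Y$. Let $\lambda$ be the probability of a most likely state of $V$, and let $P_V$ be the pmf of $(X,Y)$ given that state. Then $P=\lambda P_V+(1-\lambda)Q$ for some pmf $Q$, so
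\begin{equation}
\label{eq:mode}
d(P,P_V)\le1-\lambda\le\log(1/\lambda)\le H(V).
\end{equation}
Let $D$ be the distance from $P_Z$ to the compact set of product pmfs. If $W$ separates $X$ and $Y$, then $P_W$ is a product pmf. The triangle inequality and \eqref{eq:mode} give $D\le H(Z)+H(W)$, and hence
\[
D\le H(Z)+G_1(X,Y).
\]
Since $p(Z)$ is fixed, $P_Z$ is a UGM sample from the direct graph. The law of $D$ thus depends only on $m$ and $n$. By Theorem~\ref{thm:main} and $r\ge2$, the pmf $P_Z$ is almost surely not a product, so $D>0$ almost surely. Therefore
\[
\mathbb P\big(G_1(X,Y)\le\theta\big)\le\mathbb P(D\le2\theta)=:\delta_{m,n}(\theta),
\]
which tends to $\mathbb P(D=0)=0$ as $\theta\to0$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:large}}
\label{app:large}
Set
\[
\eta=2^{-13-h},\qquad K=\Big\lfloor\frac r{90+6h}\Big\rfloor,\qquad N=m(n-1).
\]
We may assume $K\ge1$, since otherwise the claimed lower bound is negative. Let $P$ be the pmf of $(X,Y)$, and let $\mathcal S$ be the compact set of mixtures of at most $K$ product pmfs.

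\medskip\noindent\textbf{From entropy to distance.}
Let $W$ separate $X$ and $Y$, and let $\tau$ be its mass outside its $K$ most likely states. Each of the remaining states has probability at most $1/(K+1)$, so $H(W)\ge\tau\log(K+1)$. Conditioning $W$ to lie in those $K$ states gives a member of $\mathcal S$ within distance $\tau$ of $P$. Hence $G_1(X,Y)\ge d(P,\mathcal S)\log(K+1)$, and it suffices to prove
\begin{equation}
\label{eq:goal}
\mathbb P\big(d(P,\mathcal S)\le\eta\big)\le3\cdot2^{-m}.
\end{equation}

\noindent\textbf{Covering $\mathcal S$.}
Take a maximal subset of $\Delta_j$ whose points are more than $\eta$ apart in $\|\cdot\|_1$. Every point of $\Delta_j$ is within $\eta$ of this subset. The subset has at most $(3/\eta)^j$ points, because the balls of radius $\eta/2$ around them in $\mathbb R^j$ are disjoint and lie in a ball of radius $1+\eta/2$. Round the weight vector and the $2K$ marginals of a mixture to these subsets. This moves the mixture by at most $3\eta$ in $\|\cdot\|_1$. The number of rounded mixtures is at most
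\[
(3/\eta)^{K(m+n+1)}\le2^{(15+h)K\cdot3\max\{m,n\}}\le2^{mn/2}\le2^N.
\]
If $d(P,\mathcal S)\le\eta$, then $\|P-Q\|_1\le5\eta$ for some rounded mixture $Q$.

\medskip\noindent\textbf{Bounding the density of $P$.}
Label a most likely state of $Z$ as $1$, so that $p(Z=1)\ge2^{-h}$, and put $a_x=p(x,Z=1)$. The uniform pmf $p(X|Z=1)$ can be represented as $(E_x/\sum_iE_i)_{x\in[m]}$, with independent standard exponentials $E_x$. We have $\mathbb E\,e^{E_x/2}=2$ and $\mathbb E\,E_x^{-1/2}=\sqrt\pi$, so Markov's inequality gives
\[
\mathbb P\Big(\sum_xE_x>4m\Big)\le(2e^{-2})^m\le2^{-m},\qquad
\mathbb P\Big(\prod_xE_x<16^{-m}\Big)\le(\sqrt\pi/4)^m\le2^{-m}.
\]
Outside these two events,
\begin{equation}
\label{eq:scales}
\prod_xa_x\ge\Big(\frac{2^{-h}}{64m}\Big)^m=\Big(\frac{128\eta}m\Big)^m.
\end{equation}
As in Section~\ref{app:main}, condition on all parameters except $\mat u_1,\dots,\mat u_m$, and suppose that \eqref{eq:scales} holds. Each entry $P(x,y)$ equals $a_x\mat u_x(y)$ plus a constant. The first $n-1$ coordinates of $\mat u_x$ have density at most $(n-1)!$. So the $N$ entries with $y<n$ have joint density at most
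\[
\prod_x\frac{(n-1)!}{a_x^{n-1}}\le\Big(\frac N{128\eta}\Big)^N.
\]
A $\|\cdot\|_1$ ball of radius $5\eta$ in $\mathbb R^N$ has volume $(10\eta)^N/N!\le(10e\eta/N)^N$. For each fixed $Q$, the conditional probability that $\|P-Q\|_1\le5\eta$ is therefore at most $(10e/128)^N\le4^{-N}$. Summing over the rounded mixtures gives at most $2^{-N}\le2^{-m}$. Adding the two excluded events proves \eqref{eq:goal}. \hfill\qed

\subsubsection{Comments on Unrestricted Confounders}
\label{app:need}
Fix $m,n\ge2$, let $Z$ be uniform on $[k]$, and let $k\to\infty$. Then $P$ is an average of $k$ independent, identically distributed random pmfs whose mean is the uniform pmf $U$. By the law of large numbers, $\varepsilon=1-mn\min_{x,y}P(x,y)$ tends to $0$ in probability. Write $P=(1-\varepsilon)U+\varepsilon Q$ for a pmf $Q$. Let $W$ take a new value $*$ on the first component and equal $X$ on the second. This $W$ separates $X$ and $Y$. With $H_b$ the binary entropy function,
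\[
G_1(X,Y)\le H_b(\varepsilon)+\varepsilon\log m\to0,
\qquad\text{while}\qquad\min\{H(X),H(Y)\}\to\log r,
\]
both in probability. Thus the constant $\alpha$ in \cite[Conjecture~1]{source} must depend on the confounder.

\end{document}
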